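# The Cauchy Kernel of a Compact Classical Group as a Joint Density of Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be uniformly distributed on $SO(n)$ or $Sp(n)$, let $h$ be a fixed element, and put $z=\operatorname{Tr}h/n$. This paper shows that the joint density of the spectra of $g$ and $gh$ is approximately the Cauchy kernel $\sum_\lambda z^{|\lambda|}\chi_\lambda\otimes\chi_\lambda$. The relative $L^2$ error tends to zero as $n\to\infty$ whenever $1-|z|\gg n^{-2/3}(\log n)^{1/3}$, and the exponent $2/3$ cannot be improved. The proof rests on a second order asymptotic formula for characters, obtained by deforming the group inside its complexification.

## 1. Introduction

Take a uniformly random rotation $g\in SO(3)$ and multiply it by a fixed rotation $h$ through an angle $\phi$. The angles of $g$ and $gh$ have the same distribution, but they are dependent. The correlation between $\chi_k(g)$ and $\chi_k(gh)$, where $\chi_k$ is the $k$-th character, is
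$$\frac{\sin((k+\frac12)\phi)}{(2k+1)\sin(\phi/2)}.$$
In dimension $n$ the rotation $h$ has $\lfloor n/2\rfloor$ angles, and one might expect the dependence between the two spectra to involve all of them. It turns out that, to leading order, only the trace matters. Turning every plane of an orthogonal decomposition by $60^\circ$ has almost the same effect as turning a quarter of the planes by $180^\circ$.

The common answer comes from statistics. Following Coram and Diaconis (2003), Sepehri (2016) considered tests of uniformity built from the *Cauchy kernel*
$$K_z(x,y)=\sum_\lambda z^{|\lambda|}\chi_\lambda(x)\chi_\lambda(y),$$
and evaluated this series as a determinant for the orthogonal and symplectic groups. The symplectic case is also in Wheeler and Zinn-Justin (2016). In those tests $z$ is a tuning parameter, and the geometric weights make the series summable in closed form. This paper asks whether $K_z$ also describes a random experiment on the group, and for which $z$.

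Let $\mu$ be the distribution of the spectrum of a uniform element $g$. Let $F_h$ be the joint density of the spectra of $g$ and $gh$ with respect to $\mu\otimes\mu$, when it exists. Put
$$z=\frac{\operatorname{Tr}h}{n},\qquad \epsilon=1-|z|,\qquad \mathcal R(h)=\frac{\|F_h-K_z\|_{L^2}}{\|K_z\|_{L^2}}.$$
The following hold as $n\to\infty$, uniformly in $h$.

- If $n\epsilon\to\infty$, the transition operator from the first spectrum to the second approaches $K_z$ in operator norm. The rate $1/(n\epsilon)$ is best possible (Theorem 4.1).
- If $\epsilon\gg n^{-2/3}(\log n)^{1/3}$, then $\mathcal R(h)\to0$. This fails for some $h$ with $\epsilon$ of order $n^{-2/3}$ (Theorem 4.2 and Corollary 4.3).
- If $\liminf\epsilon\log n>\pi^2/24$, then $F_h-K_z\to0$ in $L^2$, and hence in $L^1$. The constant is best possible for $L^2$ (Corollary 4.4).

The ratio $\mathcal R$ is the relevant one for the tests. For independent uniform $g_1,\dots,g_N$, the statistic $\sum_{i\ne j}K_z(g_i,g_j)$ has variance $2N(N-1)(\|K_z\|^2-1)$. Replacing $K_z$ by $F_h$ changes it by a quantity of mean square $2N(N-1)\|F_h-K_z\|^2$.

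All three statements concern the ratios $\chi_\lambda(h)/\chi_\lambda(I)$, which have a large literature. For fixed $\lambda$ it is classical that they are close to $z^{|\lambda|}$; see Biane (1995) for the unitary setting. The corresponding Gaussian limits for traces are in Diaconis and Shahshahani (1994) and, for unitary Brownian motion, in Lévy and Maïda (2010). Okounkov and Olshanski (2006) and Gorin and Panova (2015) allow large $\lambda$ when $h$ has boundedly many nontrivial eigenvalues. Guionnet and Maïda (2005) and Collins and Śniady (2007) treat spherical integrals of growing rank on the logarithmic scale.

A second line of work bounds the ratios from above. Rosenthal (1994) and Hough and Jiang (2017) consider rotations of one plane, and Avni, Glazer and Larsen (2024) consider unitary matrices with well spread spectra. The recent preprint arXiv:2612.09211 proves bounds $|\chi(h)|\le\chi(I)^{1-\gamma}$ on the classical groups, with $\gamma$ determined by the trace and asymptotically optimal when the trace is not too small. For fixed $z$, such bounds can be expected to give convergence without a rate.

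Upper bounds do not suffice as $z\to1$. At $\epsilon\approx n^{-2/3}$ the partitions that carry $\|K_z\|$ have about $n^{4/3}$ boxes and about $n^{2/3}$ rows. Their character ratios are of size $\exp(-cn^{2/3})$, and must be determined within a factor $1+o(1)$. The main technical contribution is a formula (Theorem 3.1) that does this just above that scale, with no assumption on the spectrum of $h$ beyond its trace.

## 2. Background

### 2.1 Groups and characters

Types B, C and D are treated together. Let $G$ be $SO(n)$, or $Sp(n)$ with $n$ even, and put $m=\lfloor n/2\rfloor$. Regard $G$ as a subgroup of $U(n)$ preserving a bilinear form that pairs $e_i$ only with $e_{n+1-i}$. Put $\sigma=1$ in the orthogonal case and $\sigma=-1$ in the symplectic case. Throughout, $n$ exceeds an absolute constant, and $c,C$ denote positive absolute constants that may change from line to line.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Write $X^\flat$ for the adjoint of $X$ with respect to the bilinear form. This operation preserves both norms, and $g^\flat=g^{-1}$ for $g\in G$.

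The traceless matrices split into two inequivalent irreducible $G$-modules $W_\pm=\{X:X^\flat=\pm X\}$, of dimensions $d_\pm=n^2/2+O(n)$. Here $W_-=\mathfrak g_{\mathbb C}$, and the orthogonal projection onto it is $\pi(X)=(X-X^\flat)/2$. An orthonormal basis $\{\xi_a\}$ of $\mathfrak g$ satisfies
$$\sum_a\xi_aX\xi_a=\tfrac12\big(\sigma X^\flat-(\operatorname{Tr}X)I\big).\tag{1}$$
Hence $\mathcal CX=-\sum_a[\xi_a,[\xi_a,X]]$ acts by $n$ on $W_+$ and by $n-2\sigma$ on $W_-$.

The characters $\chi_\lambda$ are indexed by partitions with at most $m$ parts. As in Sepehri (2016), for $SO(2m)$ and $\lambda_m>0$ the symbol $\chi_\lambda$ denotes the sum of the two associated irreducible characters. Put $\iota_\lambda=2$ in that case and $\iota_\lambda=1$ otherwise. The functions $\chi_\lambda/\sqrt{\iota_\lambda}$ form an orthonormal basis of $L^2(\mu)$, and $K_z$ acts on them with eigenvalues $\iota_\lambda z^{|\lambda|}$.

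By Schur orthogonality, the transition operator $T_h$ from the spectrum of $g$ to that of $gh$ has eigenvalues $\hat\chi_\lambda=\chi_\lambda(h)/\chi_\lambda(I)$. So $F_h$ exists in $L^2$ exactly when $\sum\hat\chi_\lambda^2<\infty$, and then
$$\|F_h-K_z\|_{L^2}^2=\sum_\lambda\big(\hat\chi_\lambda-\iota_\lambda z^{|\lambda|}\big)^2.\tag{2}$$

Let $\Delta_r(X)$ be the leading $r\times r$ principal minor of $X$, let $\lambda'$ be the transpose of $\lambda$, and put $\Phi_\lambda=\prod_j\Delta_{\lambda'_j}$. This is the diagonal matrix coefficient of the highest weight vector $\bigotimes_j(e_1\wedge\dots\wedge e_{\lambda'_j})$. For $U$ uniform on $G$, Schur's lemma gives
$$\hat\chi_\lambda=\mathbb E\,\Phi_\lambda(U^{-1}hU).\tag{3}$$
When $\iota_\lambda=2$, the right side must be averaged over $h$ and its conjugate by a reflection. Only upper bounds depending on $z$ are used for these partitions, so the distinction will not matter.

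### 2.2 Moment inequalities

Fix $h$ with $|z|<1$, and put
$$b=h-zI,\qquad \beta=\|b\|,\qquad \rho=\max(|z|,\tfrac12).$$
Then $b$ is normal and traceless, $\|b\|_F^2\le2n\epsilon$, and $\beta\le\min(2,\sqrt{2n\epsilon})$. For a complex number $\zeta$ with $|\zeta|=\rho$, let
$$B=\zeta^{-1}U^{-1}bU.$$
The derivative of $B$ along $U\mapsto Ue^{t\xi}$ is $[B,\xi]$, and $\mathbb EB=0$.

Haar measure on $G$ satisfies a logarithmic Sobolev inequality with constant $C/n$ in the Frobenius metric (Meckes, 2019, ch. 5). By Aida and Stroock (1994), every Lipschitz function $f$ therefore satisfies
$$\|f-\mathbb Ef\|_p\le C\sqrt{p/n}\;\big\||\nabla f|\big\|_p\qquad(p\ge2).\tag{4}$$

**Lemma 2.1.** *Let $p\ge2$.*

(i) *If $N$ is a seminorm with $N(X)\le K\|X\|_F$, then $\|N(B)-\mathbb EN(B)\|_p\le CK\beta\sqrt{p/n}$.*

(ii) *For every matrix $X$, $\ \|\operatorname{Tr}XB\|_p\le C\big(\|X\|_F\sqrt{\epsilon p/n}+\|X\|\beta p/n\big)$.*

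*Proof.* The function $N(B)$ is $4K\beta$-Lipschitz, which gives (i). The gradient of $\operatorname{Tr}XB$ is at most $\|[X,B]\|_F$. This is a seminorm of $B$ with $K=2\|X\|$. Its mean square is at most $C\epsilon\|X\|_F^2$, because $\mathbb EBB^*$ is scalar. Now apply (i) and (4). ∎

Two consequences of the exponential series will be used. Both follow from $(s+t)^p\le2^p(s^p+t^p)$ and $p^p\le e^pp!$. In each, $y\le1/20$ and the bound involving $p$ is assumed for all $p\ge2$:
$$\|f\|_4\le x,\quad\|f\|_p\le x+yp\quad\Longrightarrow\quad\|e^{|f|}-1\|_2\le e^{2x}-1+Cy^3,\tag{5}$$
$$\mathbb Ef=0,\quad\|f\|_2^2\le x,\quad\|f\|_p\le\sqrt{xp}+yp\quad\Longrightarrow\quad|\mathbb Ee^f-1|\le e^{Cx}-1+Cy^3.\tag{6}$$

## 3. Asymptotics of the Characters

### 3.1 Short rows and columns

For a partition $\lambda$ put
$$k=|\lambda|,\qquad\ell=\max(\lambda_1,\lambda_1'),\qquad S=\sum_i\lambda_i^2,\qquad S'=\sum_j\lambda_j'^{\,2},\qquad V=\frac{\epsilon(S+S')}{n}.$$
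The sum of the contents of its boxes is $\operatorname{ct}(\lambda)=(S-S')/2$. For $|z|\ge\frac12$ put
$$\kappa=\frac{\operatorname{Tr}b^2}{nz^2}=\frac{\operatorname{Tr}h^2}{nz^2}-1,\qquad\text{so that }|\kappa|\le8\epsilon.$$

**Theorem 3.1 (Second order formula).** *There are absolute constants $c_1\in(0,\frac14]$ and $C_1$ such that the following hold whenever $\ell\le c_1n$.*

(a) $\ |\hat\chi_\lambda-z^k|\le\rho^k(e^{C_1V}-1)\ $ *and* $\ \mathbb E|\Phi_\lambda(U^{-1}hU)|^2\le\rho^{2k}e^{C_1V}$.

(b) *If also $|z|\ge\frac12$ and $V\le n^{1/3}$, then*
$$\left|\frac{\hat\chi_\lambda}{z^k\,e^{\kappa\operatorname{ct}(\lambda)/n}}-1\right|\le e^{C_1\mathcal E}-1,\qquad\text{where }\ \mathcal E=V\left(\sqrt{\frac{1+\epsilon\ell}{n}}+\frac{\beta\ell}{n}\right).$$

The logarithm of the integrand in (3) is complex, and its variance can be of order $V$. In the application $V$ is a power of $n$, so taking absolute values loses too much. The proof moves the domain of integration so that the Jacobian cancels the main fluctuation. Changes of variables with a similar purpose were used for eigenvalue integrals by Johansson (1997).

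*Proof.* Assume $\lambda\ne\emptyset$. Let $P_j$ be the projection onto the first $\lambda'_j$ coordinates. Put $P=P_1$ and $\Lambda=\sum_jP_j=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$.

*Step 1: the deformation.* Define $\tilde B=\mathcal C^{-1}B$ and
$$Y=\pi[\tilde B,\Lambda]\in\mathfrak g_{\mathbb C},\qquad\mathcal L\xi=\pi[[\tilde B,\xi],\Lambda].$$
The operator $\mathcal L$ on $\mathfrak g_{\mathbb C}$ is the derivative of $Y$ with respect to $U$. Its trace is
$$\operatorname{Tr}\mathcal L=-\sum_a\operatorname{Tr}\big(\xi_a[[\tilde B,\xi_a],\Lambda]\big)=-\operatorname{Tr}(\Lambda\,\mathcal C\tilde B)=-\operatorname{Tr}\Lambda B.\tag{7}$$

Haar measure is the restriction of an invariant holomorphic form of top degree on $G_{\mathbb C}$. The product of this form with the holomorphic function $\Phi_\lambda(I+B)$ is closed. By Stokes' theorem its integral is unchanged by the homotopy $U\mapsto Ue^{tY(U)}$, $0\le t\le1$.

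In the left trivialization, the derivative of $U\mapsto Ue^{Y(U)}$ is
$$e^{-\operatorname{ad}Y}+\frac{1-e^{-\operatorname{ad}Y}}{\operatorname{ad}Y}\,\mathcal L.$$
Since $\det e^{\operatorname{ad}Y}=1$, it follows that
$$\mathbb E\,\Phi_\lambda(I+B)=\mathbb E\det(I+A),\qquad A=\bigoplus_jP_je^{-Y}Be^YP_j\ \oplus\ \frac{e^{\operatorname{ad}Y}-1}{\operatorname{ad}Y}\,\mathcal L.\tag{8}$$
The part of $A$ that is linear in $B$ is $A_1=\bigoplus_jP_jBP_j\oplus\mathcal L$. By (7), $\operatorname{Tr}A_1=0$.

*Step 2: the new integrand.* With $\hat\Lambda=\Lambda+\Lambda^\flat$, define
$$\mathcal N(X)^2=\sum_j\|P_jXP_j\|_F^2+\frac{\|\hat\Lambda X\|_F^2+\|X\hat\Lambda\|_F^2}{n}+\frac{S\|X\|_F^2}{n^2}.$$
Write $\mathcal N=\mathcal N(B)$, and put
$$\mathcal M=\|PBP\|+\sqrt{\ell/n}\,\|BP\|+\beta\ell/n.$$
Note that $\mathcal M\le C$, and that $\|PB\|=\|BP\|$ by normality.

The matrix $\tilde B$ is a combination of $B$ and $B^\flat$ with coefficients $O(1/n)$. Also $\sum_a\|X\xi_aX'\|_F^2\le\|X\|_F^2\|X'\|_F^2$ for all matrices $X,X'$. Expanding the commutators gives
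$$\|Y\|+\|\mathcal L\|\le C\beta\ell/n,\qquad\sqrt n\,\|Y\|_F+\|\operatorname{ad}Y\|_F+\|A_1\|_F\le C\mathcal N.\tag{9}$$

Write $e^{-Y}Be^Y=B+[B,Y]+B''$. Every term of $B''$ contains at least two factors $Y$. Therefore
$$|\operatorname{Tr}\Lambda B''|\le C\ell\beta\|Y\|_F^2\le C\mathcal M\mathcal N^2$$
and, since there are at most $\ell$ projections $P_j$,
$$\Big(\sum_j\|P_j([B,Y]+B'')P_j\|_F^2\Big)^{1/2}\le C\sqrt\ell\,\big(\|BP\|+\beta\|Y\|\big)\|Y\|_F\le C\mathcal M\mathcal N.$$
Expanding the last block of $A$ in powers of $\operatorname{ad}Y$ and using (9) now yields
$$\|A\|\le C\mathcal M,\qquad\|A-A_1\|_F\le C\mathcal M\mathcal N,\qquad\operatorname{Tr}A-\tfrac12\operatorname{Tr}A^2=Q+O(\mathcal M\mathcal N^2),$$
where
$$Q=\operatorname{Tr}([\Lambda,B]Y)+\tfrac12\operatorname{Tr}(\operatorname{ad}Y\,\mathcal L)-\tfrac12\operatorname{Tr}A_1^2.$$
This is a quadratic form in $B$. The second bound in (9) holds with any traceless matrix in place of $B$. So the associated bilinear form is bounded by $C\mathcal N(X)\mathcal N(X')$.

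For all complex $x$ one has $|(1+x)e^{-x+x^2/2}-1|\le e^{C|x|^3}-1$. The eigenvalues $x_i$ of $A$ satisfy $\sum|x_i|^3\le\|A\|\,\|A\|_F^2$. Taking the product over them gives
$$\det(I+A)=e^Q(1+\vartheta),\qquad|Q|\le C\mathcal N^2,\qquad|\vartheta|\le e^{C\mathcal M\mathcal N^2}-1.\tag{10}$$

*Step 3: moments.* Put $u=\beta^2\ell/n$. Then $u\le4c_1$. Since $S+S'\ge\ell^2$, also
$$(\beta\ell/n)^2\le2V,\qquad u^2\le8V,\qquad uV\le2\mathcal E.\tag{11}$$

The seminorm has the form $\mathcal N(X)^2=\sum w_{st}|X_{st}|^2$, with $0\le w_{st}\le C\ell$ and $\sum w_{st}\le5(S+S')$. Lemma 2.1(ii) gives $\|B_{st}\|_{16}\le C\sqrt{\epsilon/n}$. Minkowski's inequality and Lemma 2.1(i) then give
$$\|\mathcal N^2\|_8\le CV,\qquad\|\mathcal N-\mathbb E\mathcal N\|_p\le C\sqrt{up}.\tag{12}$$

The unit sphere in the range of $P$ has a $\frac14$-net with at most $9^{2\ell}$ points. Apply Lemma 2.1 with $p=2\ell$ to $\langle x,By\rangle$ and $|Bx|$, for $x,y$ in the net. This gives
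$$\mathbb E\|PBP\|\le C\big(\sqrt{\epsilon\ell/n}+\beta\ell/n\big),\qquad\mathbb E\|BP\|\le C\big(\sqrt\epsilon+\beta\sqrt{\ell/n}\big).$$
One more use of Lemma 2.1(i) shows that
$$\|\mathcal M\|_p\le C\big(\sqrt{\epsilon\ell/n}+\beta\ell/n+\sqrt{p/n}\big).\tag{13}$$

*Step 4: proof of (a).* If $c_1$ is small, then (5), (11) and (12) give $\mathbb Ee^{C\mathcal N^2}\le e^{C'V}$. By (8) and (10),
$$|\mathbb E\Phi_\lambda(\zeta I+U^{-1}bU)-\zeta^k|\le\rho^k(e^{CV}-1)\qquad(|\zeta|=\rho).$$
The maximum principle extends this to $\zeta=z$, which is the first claim.

For the second claim, use $|\det(I+X)|^2\le\exp(2\operatorname{Re}\operatorname{Tr}X+\|X\|_F^2)$ to get
$$|\Phi_\lambda(I+B)|^2\le\exp(2\operatorname{Re}\operatorname{Tr}\Lambda B+\mathcal N^2).$$
Lemma 2.1(ii), (6) and (11) give $\mathbb E\exp(4\operatorname{Re}\operatorname{Tr}\Lambda B)\le e^{CV}$. The Cauchy–Schwarz inequality proves the claim on $|\zeta|=\rho$, and subharmonicity extends it to $\zeta=z$.

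*Step 5: the mean of $Q$.* From now on $\zeta=z$ and $|z|\ge\frac12$. Replace $B$ by $wB$ in (8) and compare coefficients of $w^2$. This gives
$$\mathbb EQ=\tfrac12\,\mathbb E\Big[(\operatorname{Tr}\Lambda B)^2-\sum_j\operatorname{Tr}(P_jBP_jB)\Big].$$

Let $b_\pm=(b\pm b^*)/2$ be the components of $b$ in $W_\pm$. If $X,X'$ are supported on the first $m$ rows and columns, then $\operatorname{Tr}(X^\flat X')=0$. Schur orthogonality on $W_\pm$ therefore gives
$$\mathbb E[\operatorname{Tr}XB\,\operatorname{Tr}X'B]=a_1\operatorname{Tr}X\operatorname{Tr}X'+a_2\operatorname{Tr}XX',$$
where
$$a_1=-\frac{\operatorname{Tr}b_+^2}{z^2nd_+},\qquad a_2=\frac1{2z^2}\Big(\frac{\operatorname{Tr}b_+^2}{d_+}+\frac{\operatorname{Tr}b_-^2}{d_-}\Big)=\frac\kappa n+O\Big(\frac\epsilon{n^2}\Big).$$
Hence $\mathbb EQ=a_1\binom k2+a_2\operatorname{ct}(\lambda)$.

To bound $a_1$, suppose $z>0$; otherwise consider $-h$. Each eigenvalue $x$ of $h$ satisfies $1-\operatorname{Re}x\le|x-z|^2\le\beta^2$. Thus
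$$\operatorname{Tr}b_+^2\le\sum_x(1-\operatorname{Re}x)^2\le\beta^2n\epsilon.$$
Since $k^2\le\ell S$, it follows that $|a_1|k^2\le CuV$. Consequently
$$\mathbb EQ=\kappa\operatorname{ct}(\lambda)/n+O(\mathcal E).\tag{14}$$

*Step 6: proof of (b).* The bilinear bound in Step 2 gives $|\nabla Q|\le C\beta\sqrt\ell\,\mathcal N$. By (4) and (12), the variable $f=Q-\mathbb EQ$ satisfies
$$\|f\|_2^2\le CuV,\qquad\|f\|_p\le C(\sqrt{uVp}+up).$$
Applying (6) to $f$ and to $2\operatorname{Re}f$, and using (11), gives
$$|\mathbb Ee^f-1|\le e^{C\mathcal E}-1,\qquad\|e^f\|_2\le e^{C\mathcal E}.$$

Next, (12) and (13) give $\|\mathcal M\mathcal N^2\|_4\le C\mathcal E$. Since $\mathcal M\le C$ and $\mathcal N^2\le CV+2(\mathcal N-\mathbb E\mathcal N)^2$, they also give
$$\|\mathcal M\mathcal N^2\|_p\le C\mathcal E+C(u+V/\sqrt n)\,p.$$
The number $u+V/\sqrt n$ is small, and its cube is $O(\mathcal E)$ by (11). So (5) gives $\|\vartheta\|_2\le e^{C\mathcal E}-1$.

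Finally, by (3), (8) and (10),
$$\hat\chi_\lambda z^{-k}=e^{\mathbb EQ}\,\mathbb E[e^f(1+\vartheta)].$$
The Cauchy–Schwarz inequality and (14) complete the proof. ∎

**Remark.** The Casimir eigenvalue of $\chi_\lambda$ is proportional to $k+2\operatorname{ct}(\lambda)/(n-\sigma)$. Part (b) thus says that, in its range, a conjugacy class acts like a Cauchy kernel composed with a heat kernel whose time may have either sign.

### 3.2 Long rows and columns

For the remaining partitions an upper bound is enough. It must apply to the integrand in (3), so that it can be combined with Theorem 3.1(a). The proof uses integration by parts on the group, in the manner of Stein (1995).

**Lemma 3.2.** *Suppose $n\epsilon\ge8$. For $1\le r\le m$ and $N\ge0$,*
$$\mathbb E|\Delta_r(U^{-1}hU)|^N\le(1+N/n)^{-rn\epsilon/16}.$$
*Consequently, if $\nu$ has at most $m$ rows and $N\ge1$ columns,*
$$\mathbb E|\Phi_\nu(U^{-1}hU)|\le(1+N/n)^{-n\epsilon|\nu|/(16N)}.\tag{15}$$

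*Proof.* Let $P$ now project onto the first $r$ coordinates, and put $H=U^{-1}hU$. Define
$$\Gamma=U(P-P^\flat)U^{-1},\qquad R=\|[h,\Gamma]\|_F^2.$$
Unitarity gives
$$|\Delta_r(H)|^2\le\exp(-\|(I-P)HP\|_F^2),\qquad R\le4\|[H,P]\|_F^2=8\|(I-P)HP\|_F^2.$$
So $|\Delta_r(H)|\le e^{-R/16}$.

The matrix $X=i\Gamma$ lies in $\mathfrak g$, and $R=\langle X,\mathcal AX\rangle$ with $\mathcal A=2-\operatorname{Ad}h-\operatorname{Ad}h^{-1}$. Here $0\le\mathcal A\le4$. Differentiation gives
$$|\nabla R|^2=4\|[X,\mathcal AX]\|_F^2\le64R,\qquad\nabla^2R=-2(n-2\sigma)R+2\operatorname{Tr}_{\mathfrak g}\big(\mathcal A(\operatorname{ad}\Gamma)^2\big).$$
By (1),
$$\operatorname{Tr}_{\mathfrak g}\big(\operatorname{Ad}h\,(\operatorname{ad}\Gamma)^2\big)=\operatorname{Tr}h\,\operatorname{Tr}(h\Gamma^2)-|\operatorname{Tr}h\Gamma|^2-\sigma\operatorname{Tr}\big(h^2\Gamma^2+(h\Gamma)^2\big).$$
Since $\Gamma^2$ is a projection of rank $2r$, this is at most $2rn|z|+4r$. The same bound holds for $h^{-1}$. With $I$ in place of $h$ the expression is at least $2rn-4r$. Using $n\epsilon\ge8$, it follows that $\nabla^2R\ge4rn\epsilon-4nR$.

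Let $\varphi(t)=\mathbb Ee^{-tR}$. The identity $\mathbb E\nabla^2e^{-tR}=0$ now gives
$$rn\epsilon\,\varphi(t)\le-(n+16t)\varphi'(t).$$
Integrating up to $t=N/16$ proves the first bound. Hölder's inequality over the $N$ columns gives (15). ∎

## 4. The Cauchy Kernel as a Joint Density

The test case in this section is the *equal angle rotation*. It has eigenvalues $e^{i\phi}$ and $e^{-i\phi}$, each $m$ times, together with $1$ if $n$ is odd. As $\phi\to0$ it satisfies
$$\kappa\sim-2\epsilon,\qquad\beta=O(\sqrt\epsilon).\tag{16}$$

### 4.1 Operator norm

**Theorem 4.1.** *For every $h\in G$ with $|z|<1$,*
$$\|T_h-K_z\|_{L^2(\mu)\to L^2(\mu)}\le\frac C{n\epsilon}.$$
*For equal angle rotations with $\phi\to0$ and $n\epsilon\to\infty$, the left side is at least $(e^{-1}+o(1))/(n\epsilon)$.*

*Proof.* The norm is $\sup_\lambda|\hat\chi_\lambda-\iota_\lambda z^k|\le3$, so assume $n\epsilon\ge8$.

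If $k\le cn$ with $c$ small, then $V\le2\epsilon k^2/n$ and $\rho^k\le e^{-\epsilon k/2}$. Theorem 3.1(a) bounds the difference by
$$C\,\frac{\epsilon k^2}{n}\,e^{-\epsilon k/4}\le\frac C{n\epsilon}.$$
If $k>cn$, choose columns of $\lambda$ forming a partition $\nu$ with $cn\le|\nu|\le n$. Minors of a unitary matrix have modulus at most one, so $|\Phi_\lambda|\le|\Phi_\nu|$. By (15), $|\hat\chi_\lambda|\le2^{-\epsilon|\nu|/16}$. Both this quantity and $|z|^k$ are $O(1/(n\epsilon))$.

For the lower bound, take the single row of length $k=\lceil1/\epsilon\rceil$. Then
$$z^k\to e^{-1},\qquad\kappa\operatorname{ct}(\lambda)/n\sim-1/(n\epsilon),\qquad\mathcal E=o(1/(n\epsilon)).$$
Apply Theorem 3.1(b). ∎

### 4.2 The $L^2$ norm

Give each partition probability $q^{|\lambda|}/Z(q)$, where $Z(q)=\prod_j(1-q^j)^{-1}$. Write $\mathbb E_q$ and $\mathbb P_q$ for this distribution. The second moment of the content sum is known from the enumeration of genus two covers of an elliptic curve (Dijkgraaf, 1995):
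$$W(q):=\mathbb E_q\operatorname{ct}(\lambda)^2=\frac{5E_2^3-3E_2E_4-2E_6}{25920}=\frac13\sum_{i,j\ge1}(i^4j-i^3j^2)\,q^{ij}.\tag{17}$$
Here $E_2,E_4,E_6$ are the normalized Eisenstein series, and the last form follows from Ramanujan's differential equations. Put
$$\delta=\frac1{n\epsilon^{3/2}}.$$

**Theorem 4.2 (Joint density of the spectra).** *There is an absolute constant $\delta_0>0$ such that, if $\delta\le\delta_0$ and $\beta\delta^2\log n\le1$, then $F_h$ exists in $L^2(\mu\otimes\mu)$ and*
$$\mathcal R(h)\le C(\delta+\beta\delta^2\log n).$$
*If in addition $|z|\ge\frac12$, then*
$$\mathcal R(h)=\frac{|\kappa|}n\sqrt{W(z^2)}+O\left(\delta^2+\beta\delta^2\log n+\delta\sqrt{\frac{\log n}{n\epsilon}}\right).\tag{18}$$

*Proof.* Put $q=\rho^2$, so that $q\le e^{-\epsilon}$. Set
$$a_0=2C_1+64,\qquad c_0=\min\big(c_1,1/(4a_0)\big),\qquad L=\lfloor c_0n\rfloor.$$
Let $\mathcal B$ be the set of partitions with $\ell\le L$. The constant $\delta_0$ is chosen last. Taking it small forces $n$ to be large and $n\epsilon\ge n^{1/3}$. Put
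$$V_0=\frac1{n\epsilon^2}=\delta^2n\epsilon=\delta^{4/3}n^{1/3}.$$

*Step 1: random partitions.* The distribution $\mathbb P_q$ is invariant under transposition. The multiplicities $m_j$ of the parts are independent, with $\mathbb P_q(m_j\ge r)=q^{jr}$. Therefore
$$\mathbb P_q(\ell>x)\le C\epsilon^{-1}e^{-\epsilon x}.\tag{19}$$
Also $S=\sum j^2m_j$, and $\|m_j\|_8\le Cq^{j/8}/(1-q^j)$. The Minkowski and Marcinkiewicz–Zygmund inequalities give $\|S\|_8\le C\epsilon^{-3}$ and $\|S-\mathbb E_qS\|_8\le C\epsilon^{-5/2}$. Hence
$$\|V\|_8\le CV_0,\qquad\|\operatorname{ct}(\lambda)\|_8\le C\epsilon^{-5/2}.\tag{20}$$

For $|x|\le\epsilon j/2$, the second derivative of $\log\mathbb E_qe^{xm_j}$ is at most $e^{-\epsilon j/2}(1-e^{-\epsilon j/2})^{-2}$. Moreover $\sum_{j>L}j^2\mathbb E_qm_j\le1$. So, for $|t|\le\epsilon/(2L)$,
$$\mathbb E_q\big[e^{t(S-\mathbb E_qS)};\ \lambda_1\le L\big]\le C\exp(Ct^2\epsilon^{-5}).$$
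By transposition and the Cauchy–Schwarz inequality, for $0\le a\le a_0$,
$$\mathbb E_q[e^{aV};\mathcal B]\le Ce^{CaV_0},\qquad\mathbb E_q[e^{a\epsilon|\operatorname{ct}(\lambda)|/n};\mathcal B]\le C.\tag{21}$$

*Step 2: partitions outside $\mathcal B$.* Divide the columns of such a partition $\lambda$ into three groups. Those of height greater than $L$ form $\eta$. The first $L$ of the others, or all of them if there are fewer, form $\alpha\in\mathcal B$. The rest form $\nu$.

The triple $(\alpha,\nu,\eta)$ determines $\lambda$. The columns of $\nu$ have height at most $m_L(\alpha)$, and either $\eta\ne\emptyset$ or $m_L(\alpha)\ge1$. Hölder's inequality with exponents $2,4,4$, the bound $|\Phi|\le1$ and Theorem 3.1(a) give
$$\hat\chi_\lambda^2\le q^{|\alpha|}e^{C_1V(\alpha)}\,(\mathbb E|\Phi_\nu|)^{1/2}\,(\mathbb E|\Phi_\eta|)^{1/2},$$
where the functions $\Phi$ are evaluated at $U^{-1}hU$.

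The number of choices of $\eta$ with $N$ columns is at most $\binom{N+m}N\le(1+N/n)^{n\log_2n}$. Each has $|\eta|\ge c_0nN$. By (15),
$$\sum_{\eta\ne\emptyset}(\mathbb E|\Phi_\eta|)^{1/2}\le\sum_{N\ge1}(1+N/n)^{-cn^2\epsilon}\le e^{-c'n\epsilon}.$$

Suppose $\nu$ has $N_s$ columns of height $s$. Lemma 3.2 gives $\mathbb E|\Phi_\nu|\le(1+N_s/n)^{-sn\epsilon/16}$ for every $s\le m$. Take the geometric mean of these bounds with weights proportional to $1/s$. Since $n\epsilon/\log n$ is large, this gives
$$(\mathbb E|\Phi_\nu|)^{1/2}\le\prod_s(1+N_s/n)^{-2}.$$
For given $\alpha$, the sum over $\nu$ is therefore at most $(2n)^{m_L(\alpha)}$.

Combining these estimates,
$$\sum_{\lambda\notin\mathcal B}\hat\chi_\lambda^2\le Z(q)\,\mathbb E_q\Big[e^{C_1V}(2n)^{m_L}\big(e^{-cn\epsilon}+\mathbf 1_{m_L\ge1}\big);\mathcal B\Big].$$
Now $\mathbb E_q[(2n)^{2m_L};m_L\ge1]\le8n^2q^L$. By (21) and the Cauchy–Schwarz inequality, the right side is at most $CnZ(q)\exp(C\delta^2n\epsilon-cn\epsilon)$. For small $\delta_0$, this and (19) give
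$$\sum_{\lambda\notin\mathcal B}\big(\hat\chi_\lambda-\iota_\lambda z^k\big)^2\le Z(q)\,e^{-cn\epsilon}.\tag{22}$$
In particular, $F_h$ exists in $L^2$.

*Step 3: the case $|z|\le\frac12$.* Here $Z(q)\le C$, $V_0\le4/n$ and $\|K_z\|_{L^2}\ge1$. By Theorem 3.1(a), (20) and (21), the terms of (2) in $\mathcal B$ sum to at most
$$C\,\mathbb E_q[V^2e^{2C_1V};\mathcal B].$$
Since $V\le2\epsilon k\ell/n\le2c_0k$ on $\mathcal B$ and $q=\frac14$, this is at most $Cn^{-2}\sum_\lambda k^4(e^{1/2}/4)^k\le C/n^2$. Thus $\mathcal R\le C/n\le C\delta$.

*Step 4: the case $|z|\ge\frac12$.* Now $q=z^2$, and $\|K_z\|_{L^2}^2=Z(q)(1+O(e^{-cn\epsilon}))$ by (19). Put
$$y=\hat\chi_\lambda/z^k,\qquad X=\kappa\operatorname{ct}(\lambda)/n.$$
By (2) and (22), it remains to estimate $\mathbb E_q[(y-1)^2;\mathcal B]$. Divide $\mathcal B$ into three parts.

First suppose $V>n^{1/3}$. By Theorem 3.1(a) and (21), this part contributes at most
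$$e^{-n^{1/3}}\,\mathbb E_q[e^{(2C_1+1)V};\mathcal B]\le Ce^{-n^{1/3}/2}.$$
Its probability satisfies the same bound.

On the rest of $\mathcal B$, Theorem 3.1(b) applies, and
$$\mathcal E\le n^{-1/6}(1+\epsilon\ell)+2\delta^{2/3}\epsilon\ell.$$
So $8C_1\mathcal E\le1+\epsilon\ell/2$ there. By (19) and (21), the integral of $y^4$ over this set is at most $C\sqrt n$. The event $\ell>20\epsilon^{-1}\log n$ has probability at most $Cn^{-19}$. Hence this second part contributes at most $Cn^{-9}$.

Let $\Omega$ be the remaining part. On it $\mathcal E\le MV$, where
$$M=C\left(\sqrt{\frac{\log n}n}+\frac{\beta\log n}{n\epsilon}\right),\qquad MV_0=C\left(\delta\sqrt{\frac{\log n}{n\epsilon}}+\beta\delta^2\log n\right).$$
Here $M$ is small, and $MV_0\le C$ by hypothesis. On $\Omega$, Theorem 3.1(b) gives
$$|y-1-X|\le X^2e^{|X|}+C_1MVe^{|X|+C_1MV}.$$
By (20), $\|X\|_8\le C\delta$. Hölder's inequality, (20) and (21) therefore yield
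$$\|(y-1-X)\mathbf 1_\Omega\|_2\le C(\delta^2+MV_0).$$
The complement of $\Omega$ has probability $O(n^{-19})$, so $\|X\mathbf 1_{\Omega^c}\|_2=O(n^{-4})$. Since $\delta\ge1/n$, it follows that
$$\mathcal R=\|X\|_2+O(\delta^2+MV_0).$$
This is (18). It also implies the upper bound, because $\|X\|_2\le C\delta$. ∎

### 4.3 Limit as $z\to1$

The last series in (17) gives $W(e^{-s})\sim\frac{4\pi^4}{45}s^{-5}$ as $s\to0$. Thus, as $\epsilon\to0$, the main term in (18) is
$$\left(\frac{\pi^2}{6\sqrt{10}}+o(1)\right)\frac{|\kappa|}\epsilon\,\delta.\tag{23}$$

**Corollary 4.3 (The exponent $2/3$).** *Let $n\to\infty$, with $h$ depending on $n$.*

(i) *If $\epsilon n^{2/3}(\log n)^{-1/3}\to\infty$, then $\mathcal R(h)\to0$.*

(ii) *If $\|h-zI\|=O(1/\log n)$, the condition $\epsilon n^{2/3}\to\infty$ suffices.*

(iii) *For every sufficiently large constant $A$, the equal angle rotations with $z=1-An^{-2/3}$ satisfy $\liminf\mathcal R(h)>0$.*

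*Proof.* In (i) and (ii), both $\delta$ and $\beta\delta^2\log n$ tend to zero. For equal angle rotations with $\phi\to0$ and $\delta\le\delta_0$, equations (16), (18) and (23) give
$$\mathcal R(h)=\left(\frac{\pi^2}{3\sqrt{10}}+o(1)\right)\delta+O(\delta^2).\tag{24}$$
Taking $\delta=A^{-3/2}$ proves (iii). ∎

**Corollary 4.4 (Absolute error).** *Let $n\to\infty$.*

(i) *If $|z|\le z_0<1$, then $\|F_h-K_z\|_{L^2}=O(1/n)$, with a constant depending only on $z_0$.*

(ii) *If $\liminf\epsilon\log n>\pi^2/24$, then $\|F_h-K_z\|_{L^2}\to0$.*

(iii) *For the equal angle rotations with $z=1-a/\log n$, where $0<a<\pi^2/24$, this norm tends to infinity.*

*Proof.* One has $\|K_z\|_{L^2}^2\le4Z(z^2)$ and $\log Z(z^2)\le\pi^2/(12\epsilon)$. Parts (i) and (ii) follow on multiplying by the bound of Theorem 4.2.

In (iii), $\log\|K_z\|_{L^2}^2\sim\log Z(z^2)\sim\pi^2/(12\epsilon)$. So $\|K_z\|_{L^2}=n^{\pi^2/(24a)+o(1)}$, while $\mathcal R=n^{-1+o(1)}$ by (24). ∎

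**Remark.** By (i), two elements with the same trace and $|z|\le z_0$ give joint laws of spectra that are within $O(1/n)$ in total variation. This is the statement made in the introduction about the rotations by $60^\circ$ and $180^\circ$. If $\operatorname{Tr}h=o(n)$, then $K_z\to1$ in $L^2$, and the spectra of $g$ and $gh$ are asymptotically independent in total variation.

## 5. Discussion

The parameter of the Cauchy kernel can now be read as the normalized trace of a perturbation of the data. In the range $|z|\ge\frac12$ of Theorem 4.2, the first correction involves only one more number, $\operatorname{Tr}h^2$.

Two gaps remain. For general $h$, the sufficient condition in Corollary 4.3(i) exceeds the scale of the counterexample by a factor $(\log n)^{1/3}$. This factor arises because the error in Theorem 3.1 is measured by the longest row or column. An error term built from $\sum\lambda_i^3+\sum\lambda_j'^{\,3}$ would probably remove it.

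Also, convergence in $L^1$ is proved here only in the logarithmic range of Corollary 4.4. It is natural to conjecture that it persists for all $\epsilon\gg n^{-2/3}$. The present method cannot show this, since $\|K_z\|_{L^2}$ is exponentially large in $1/\epsilon$.

## References

Aida, S., Stroock, D., 1994. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. Math. Res. Lett. 1, 75–86.

arXiv:2612.09211, 2026. Character estimates in compact Lie groups and $L^q$-mixing of word measures. Preprint.

Avni, N., Glazer, I., Larsen, M., 2024. Fourier and small ball estimates for word maps on unitary groups. arXiv:2402.11108.

Biane, P., 1995. Representations of unitary groups and free convolution. Publ. Res. Inst. Math. Sci. 31, 63–79.

Collins, B., Śniady, P., 2007. New scaling of Itzykson–Zuber integrals. Ann. Inst. H. Poincaré Probab. Statist. 43, 139–146.

Coram, M., Diaconis, P., 2003. New tests of the correspondence between unitary eigenvalues and the zeros of Riemann's zeta function. J. Phys. A 36, 2883–2906.

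Diaconis, P., Shahshahani, M., 1994. On the eigenvalues of random matrices. J. Appl. Probab. 31A, 49–62.

Dijkgraaf, R., 1995. Mirror symmetry and elliptic curves. In: The Moduli Space of Curves. Progr. Math. 129, Birkhäuser, 149–163.

Gorin, V., Panova, G., 2015. Asymptotics of symmetric polynomials with applications to statistical mechanics and representation theory. Ann. Probab. 43, 3052–3132.

Guionnet, A., Maïda, M., 2005. A Fourier view on the R-transform and related asymptotics of spherical integrals. J. Funct. Anal. 222, 435–490.

Hough, B., Jiang, Y., 2017. Cut-off phenomenon in the uniform plane Kac walk. Ann. Probab. 45, 2248–2308.

Johansson, K., 1997. On random matrices from the compact classical groups. Ann. of Math. 145, 519–545.

Lévy, T., Maïda, M., 2010. Central limit theorem for the heat kernel measure on the unitary group. J. Funct. Anal. 259, 3163–3204.

Meckes, E., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

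Okounkov, A., Olshanski, G., 2006. Limits of BC-type orthogonal polynomials as the number of variables goes to infinity. Contemp. Math. 417, 281–318.

Rosenthal, J. S., 1994. Random rotations: characters and random walks on $SO(N)$. Ann. Probab. 22, 398–423.

Sepehri, A., 2016. Cauchy identities for the characters of the compact classical groups. arXiv:1610.04659.

Stein, C., 1995. The accuracy of the normal approximation to the distribution of the traces of powers of random orthogonal matrices. Technical Report 470, Department of Statistics, Stanford University.

Wheeler, M., Zinn-Justin, P., 2016. Refined Cauchy/Littlewood identities and six-vertex model partition functions: III. Deformed bosons. Adv. Math. 299, 543–600.
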